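\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\q}{\mathbf q}
\newcommand{\sa}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}
\newcommand{\KCal}{\mathcal{K}}
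\newcommand{\SCal}{\mathcal{S}}
\newcommand{\UCal}{\mathcal{U}}
\newcommand{\VCal}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qc}{Q_{\mathrm{comp}}}
\newcommand{\Qf}{Q_{\mathrm{full}}}

\begin{document}

\begin{center}
{\bf\LARGE The Price of a Label Flip Sets the Complexity of\\[.05in] Distributionally Robust Logistic Regression}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wasserstein distributionally robust learning trains a classifier against an adversary who has a budget $\delta$ to move features and flip labels, at a price $2\kappa$ per flip. The stochastic min-max methods of Yu, Lin, Mazumdar and Jordan have guarantees that scale as $\epsilon^{-2}$ for every $\kappa$. For the logistic loss and features in the unit ball, we determine the optimal number of gradient evaluations up to universal constants, jointly in the sample size, $\kappa$, and all small $\delta$ and $\epsilon$. The answer has a threshold at $\kappa=1/2$. At a fixed radius and on large datasets it is $\Theta(\epsilon^{-1}+(1-2\kappa)_+\epsilon^{-2})$. Above the threshold the dependence on the radius passes through three regimes, ending at $1/(\epsilon\delta^3\log^2(1/\delta))$. The same threshold governs methods that evaluate full gradients: $\Theta(\epsilon^{-2/3})$ passes over the data are needed below it, and $O(\log(1/\epsilon))$ suffice above it. The results rest on a description of the set of near-optimal solutions that holds for every dataset.
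\end{abstract}

\section{Introduction}
A classifier is often deployed on data that differ from its training set, both in the features and in the labels. Wasserstein distributionally robust supervised learning (WDRSL) prepares for this by minimizing the worst expected loss over a Wasserstein ball of radius $\delta$ around the $n$ training points~\citep{Abadeh2015}. The ground metric $\|\x-\x'\|+\kappa|y-y'|$ has a parameter $\kappa$ that expresses how far the labels are trusted.

\citet{Yu2021} wrote WDRSL with generalized linear losses as a smooth finite-sum min-max problem over a second-order cone and a box. They gave a variance-reduced extragradient method (SEVR) that uses $O(n\log(1/\epsilon)+\epsilon^{-2})$ gradient evaluations, and a reshuffled proximal point method (SPPRR) that uses $O(\epsilon^{-2}\log(1/\epsilon))$. Their point of comparison was the $O(n/\epsilon)$ cost of deterministic methods. In all these bounds $\kappa$ affects only the constants.

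General lower bounds for convex or min-max optimization do not say whether these rates can be improved. A hard instance of WDRSL must be built from data points alone, since the loss and the cone are prescribed. Both are curved, and curvature can make a problem easier. We show that for logistic regression, the main example of~\citet{Yu2021}, the value of $\kappa$ decides whether it does.

\paragraph{Contributions.} Let $\zeta=(1-2\kappa)_+$.
\begin{enumerate}
\item We prove that the optimal number of component gradient evaluations is, up to universal constants,
\[
\min\left\{n,\ \frac{\epsilon+\zeta}{\delta^2\epsilon^2}+\frac{1}{\delta\epsilon^2}\min\left\{1,\ \frac{\epsilon+\zeta}{\delta^2\log^2\frac{\epsilon+\zeta}{\delta^2\epsilon}}\right\}\right\}
\]
(Theorem~\ref{thm:comp} and Table~\ref{tab:rates}). The lower bound covers all randomized algorithms. So the exponent of $\epsilon$ in SEVR and SPPRR is optimal among $n$-independent terms of the form $\epsilon^{-p}$ standing alone when $\kappa<1/2$, and it can be halved when $\kappa\ge1/2$.
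\item We prove a quadratic growth inequality with an additive defect $\zeta$ and a modulus that depends only on $\delta$ (Proposition~\ref{prop:shape}). As a result, restarted stochastic gradient descent attains the optimal rate at each fixed $\delta$ and large $n$, with no dual variables.
\item We show that at fixed $\delta$ the optimal number of full gradient evaluations has order $\min\{n,(\zeta/\epsilon)^{2/3}\}$, up to an additive $\log(1/\epsilon)$ (Theorem~\ref{thm:full}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Label price & Range & Optimal number of evaluations\\
\midrule
$\kappa<1/2$ & $\epsilon,\delta\le 1-2\kappa$ & $(1-2\kappa)/(\delta^2\epsilon^2)$\\
$\kappa\ge1/2$ & $\epsilon\ge\delta$ & $1/(\delta^2\epsilon)$\\
$\kappa\ge1/2$ & $\delta^2\log^2(1/\delta)\le\epsilon\le\delta$ & $1/(\delta\epsilon^2)$\\
$\kappa\ge1/2$ & $\epsilon\le\delta^2\log^2(1/\delta)$ & $1/(\epsilon\delta^3\log^2(1/\delta))$\\
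\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:comp}, up to universal constants. Each entry is capped at $n$.}\label{tab:rates}
\end{table}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the problem and the oracles. Section~\ref{subsec:shape} describes the near-optimal solutions. Sections~\ref{subsec:comp} and~\ref{subsec:full} treat component and full evaluations. Section~\ref{sec:conclu} lists what remains open. All proofs are in the appendix.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+=\max\{t,0\}$, and $\e_0,\e_1,\ldots$ for the coordinate vectors. The letters $c$ and $C$ denote positive universal constants, which may change between uses. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless we say that $\delta$ is fixed.

\section{Related Work}\label{sec:related}
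The convex reformulation of robust logistic regression is due to~\citet{Abadeh2015}, who noted that $\kappa=\infty$ gives norm-regularized logistic regression. Besides~\citet{Yu2021}, first-order methods for WDRSL were developed by~\citet{Li2019,Li2020}. The latter paper proves growth conditions for robust support vector machines, using a regularity assumption in the Euclidean case. \citet{Blanchet2018} prove local strong convexity for quadratic transport costs under conditions on the data. Our growth inequality needs only bounded features. We know of no earlier lower bound, or change of rate, that depends on the label price.

\paragraph{Sample complexity of logistic regression.} The closest lower bound is that of~\citet{Hazan2014}. They show that logistic regression over a planar ball of radius $D$ needs $\Omega(D/\epsilon^2)$ samples, unless $\epsilon$ is exponentially small in $D$. Our planar instance uses their idea that badly misclassified points supply gradient noise with almost no curvature. With $D=1/\delta$, their bound has the form of the third row of Table~\ref{tab:rates}. For $\kappa\ge 1/2$ we show that this obstruction ends at the polynomial scale $\epsilon\approx\delta^2\log^2(1/\delta)$. Our high-dimensional instance uses the familiar reduction to estimating many coin biases~\citep{Agarwal2012}. The new step is to use label flips to cancel the curvature of the cone.

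\citet{Alishahi2026} give optimal dimension-free sample sizes for approximating norm-regularized classification losses at all parameters simultaneously. These scale as $\epsilon^{-2}$, whereas our case $\kappa\ge1/2$ shows that minimization needs only order $\epsilon^{-1}$. That curved sets can give fast rates is known from online learning~\citep{Huang2017}. Our upper bounds also use localized Rademacher averages~\citep{Bartlett2005} and restarts~\citep{HazanKale2014}.

\paragraph{Matrix-vector complexity.} The exponent $2/3$ is known for matrix games. Upper bounds that remove a low-rank part of the matrix appear in~\citet{Karmarkar2025,Karmarkar2026}. Lower bounds were proved by~\citet{Kornowski2024} for deterministic algorithms and by~\citet{Wu2026} for randomized ones. The latter use Gaussian linear systems, following~\citet{Braverman2020}; see also~\citet{Derezinski2026}. We use both ideas. What Theorem~\ref{thm:full} adds is that WDRSL contains such a game exactly when $\kappa<1/2$, and that the game has scale $1-2\kappa$.

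\section{Preliminaries}\label{sec:prelim}
\paragraph{The problem.} The data are $(\x_i,y_i)\in\br^d\times\{-1,1\}$ with $\|\x_i\|\le1$, for $i\in[n]$. We call $\z_i=y_i\x_i$ the \emph{rows}, and let $Z$ be the matrix they form. The logistic link $\Psi(t)=\log(2\cosh t)$ is $1$-Lipschitz and $1$-smooth, so it satisfies the assumption of~\citet{Yu2021}. Their loss $\Psi(\ip{\x}{\beta})-y\ip{\x}{\beta}$ equals $\phi(\ip{\z}{\beta})$, where
\begin{equation}\label{eq:phi}
\phi(t)=\log(1+e^{-2t}),\qquad \phi'(t)=\frac{-2}{1+e^{2t}},\qquad \phi''(t)=e^{2t}\phi'(t)^2\le\min\{1,4e^{-2|t|}\}.
\end{equation}
Rescaling $\beta$ gives the usual logistic loss, with the same $\delta$ and $\kappa$. Let $f(\beta)=\frac1n\sum_i\phi(\ip{\z_i}{\beta})$. Let $R(\beta)$ be the worst expected loss over the Wasserstein ball, and $R^\star=\min R$. A point $\beta$ is \emph{$\epsilon$-optimal} if $R(\beta)\le R^\star+\epsilon$.

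By~\citet[Theorem~1]{Abadeh2015} and~\citet[Appendix~A]{Yu2021}, we have $R(\beta)=\min_{\lambda\ge2\|\beta\|}\max_{\|\gamma\|_\infty\le1}L(\lambda,\beta,\gamma)$, where $L=\frac1n\sum_iL_i$ and
\[
L_i(\lambda,\beta,\gamma)=\lambda(\delta-\kappa)+\Psi(\ip{\z_i}{\beta})+\gamma_i(\ip{\z_i}{\beta}-\lambda\kappa).
\]
Put $\rho=\min\{2\kappa,1\}$, $r=\lambda/2$, $\w=(\beta,r)$ and $\KCal=\{\w:\|\beta\|\le r\}$. Maximizing over $\gamma$ gives $R(\beta)=\min_{r\ge\|\beta\|}J(\beta,r)$, with
\[
J(\w)=f(\beta)+P(\w),\qquad P(\w)=2\delta r+\frac2n\sum_{i=1}^n(\ip{\z_i}{\beta}-\rho r)_+ .
\]
If $\kappa\ge1/2$, the sum vanishes on $\KCal$ and $R$ equals $R_0(\beta):=f(\beta)+2\delta\|\beta\|$. If $\delta\ge\rho/2$, then $J\ge\frac1n\sum_i\Psi(\ip{\z_i}{\beta})\ge J(0)$, so $\beta=0$ is optimal. Hence only $\delta<\rho/2$ is of interest. We abbreviate
\[
\zeta=1-\rho,\qquad \alpha=\frac{\delta}{\rho},\qquad \omega=\epsilon+\zeta,\qquad \Lambda=\log\frac{\omega}{\delta^2\epsilon},\qquad \sigma=\min\Big\{1,\frac{\sqrt\omega}{\delta\Lambda}\Big\}.
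\]
Note that $\Lambda>1$ when $\delta\le1/2$.

\paragraph{The oracles.} The component operators are $F_i=(\nabla_{(\lambda,\beta)}L_i,-\nabla_\gamma L_i)$, and the full operator is $F=\frac1n\sum_iF_i$.

\begin{definition}
Given $n,\epsilon,\delta,\kappa$, let $\Qc$ be the least $q$ with the following property. In every dimension, some randomized algorithm makes at most $q$ adaptively chosen evaluations of component operators and, on every dataset, returns an $\epsilon$-optimal point with probability at least $0.99$. Define $\Qf$ in the same way for evaluations of $F$.
\end{definition}

An evaluation of $F_i$ depends on the data only through $\z_i$, and at $\beta=0$, $\gamma_i=1$ it reveals $\z_i$. An evaluation of $F$ can be computed from one product with $Z$ and one with $Z^\top$, and either product can be read off one evaluation of $F$. In particular $\Qc,\Qf\le n$. By Markov's inequality, lower bounds on these quantities also apply to guarantees in expectation.

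\section{Main Results}
We first describe the near-optimal set, and then derive the complexity under each oracle.

\subsection{The Shape of the Near-Optimal Set}\label{subsec:shape}
Neither $f$ nor $P$ is strongly convex. Nevertheless, the near-optimal points lie in a thin tube around a ray, and the tube is short.

\begin{proposition}\label{prop:shape}
Let $\delta\in(0,1/2]$ and $\epsilon\in(0,1]$, and let $\SCal_\epsilon=\{\w\in\KCal:J(\w)\le R^\star+\epsilon\}$. There is a vector $\su$ with $\|\su\|\le1$ such that:
\begin{enumerate}
\item[(a)] every $(\beta,r)\in\SCal_\epsilon$ has $r\le1/\delta$ and $\|\beta-r\su\|^2\le r\omega/\delta$;
\item[(b)] any $(\beta,r),(\beta',r')\in\SCal_\epsilon$ with $r\le r'$ satisfy $r'-r\le20\max\{\sqrt\omega/\delta,\ \sigma r'\}$.
\end{enumerate}
Moreover, every minimizer $\w^\star$ of $J$ on $\KCal$ and every $\w\in\KCal$ with $r\le1/\delta$ satisfy
\begin{equation}\label{eq:growth}
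\|\w-\w^\star\|^2\le C\delta^{-4}\left(J(\w)-R^\star+\zeta\right).
\end{equation}
\end{proposition}

Part (a) comes from the curvature of the cone. Part (b) has a different cause. If $J$ is nearly constant along the ray, then the loss must fall as fast as the penalty $2\delta r$ rises. The logistic loss cannot fall without curving, except at very negative margins. Part (a) limits how negative the margin of an improving row can be.

\subsection{Subsampling Meets a Logarithmic Barrier}\label{subsec:comp}
The optimal number of evaluations is attained by Algorithm~\ref{alg:barrier}, or by reading all rows if that is cheaper. The barrier keeps the solution away from the tip of the cone. In the remaining region the loss has small variance along the ray.

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input:} $\epsilon,\delta,\kappa$ and a sample size $N$.
\STATE Read $N$ rows, drawn independently and uniformly.
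\STATE Let $\widehat J$ be the function $J$ formed from these rows.
\STATE Compute a minimizer $(\widehat\beta,\widehat r)$ of $\widehat J(\beta,r)-\frac\epsilon4\log r$ over $\KCal$.
\STATE \textbf{Output:} $\widehat\beta$.
\end{algorithmic}
\caption{Subsampling with a Logarithmic Barrier}\label{alg:barrier}
\end{algorithm}

\begin{theorem}\label{thm:comp}
Let
\[
N^\star=\frac{\omega}{\delta^2\epsilon^2}+\frac{\sigma^2}{\delta\epsilon^2}.
\]
For all $\kappa>0$ and $\epsilon,\delta\in(0,1/2]$, Algorithm~\ref{alg:barrier} with $N\ge CN^\star$ returns an $\epsilon$-optimal point with probability at least $0.99$. Conversely, there is a universal $c_0>0$ such that, whenever $n\ge16$, $\epsilon\le c_0$ and $\delta\le c_0\min\{2\kappa,1\}$,
\[
c\min\{n,N^\star\}\le\Qc\le C\min\{n,N^\star\}.
\]
\end{theorem}

The lower bound rests on one device. Place at least a fraction $\alpha$ of the rows at $\e_0$. When $\kappa<1/2$ and $\beta$ points roughly along $\e_0$, the adversary spends its whole budget flipping these labels. The penalty is then the linear function $2\alpha\ip{\e_0}{\beta}$ instead of the curved function $2\delta\|\beta\|$. This holds on a cone whose angle has order $\sqrt\zeta$, and we hide an estimation problem inside that cone.

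\begin{remark}\label{rem:gap}
The theorems of~\citet{Yu2021} bound the gap $\Delta=L(\widehat\lambda,\widehat\beta,\gamma^\star)-L(\lambda^\star,\beta^\star,\widehat\gamma)$ at a saddle point. If $\zeta\ge\max\{\epsilon,1/n\}$, the lower bound $c\min\{n,\zeta/(\delta\epsilon)^2\}$ also holds for reaching $\Delta\le\epsilon$; see Appendix~\ref{app:first}. So for fixed $\kappa<1/2$, no bound that is independent of $n$ can improve the dependence of the SPPRR bound on $\epsilon$ by more than its logarithm.
\end{remark}

Algorithm~\ref{alg:barrier} solves a convex program on the subsample. If one gives up the optimal power of $\delta$, then Eq.~\eqref{eq:growth} yields methods with cheap iterations.

\begin{corollary}\label{cor:cheap}
Let $\epsilon,\delta\in(0,1/2]$. Restarted projected stochastic subgradient descent on $J$ finds an $\epsilon$-optimal point in $O(\delta^{-4}(\epsilon^{-1}+\zeta\epsilon^{-2}))$ steps. If $\kappa\ge1/2$, a restarted variance-reduced method finds one in $O((n+\sqrt n\,\delta^{-2})\log(1/\epsilon))$ steps. Both succeed with probability at least $0.99$, and each step takes $O(d)$ arithmetic operations.
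\end{corollary}

\subsection{Full Gradient Evaluations}\label{subsec:full}
Methods that work in whole passes over the data meet the same threshold.

\begin{theorem}\label{thm:full}
For all $\kappa>0$ and $\epsilon,\delta\in(0,1/2]$,
\[
\Qf\le\min\left\{n,\ C\delta^{-2}\left(\log(1/\epsilon)+(\zeta/\epsilon)^{2/3}\right)\right\}.
\]
If $\epsilon\le c_0$ and $\delta\le c_0\min\{2\kappa,1\}$, then $\Qf\ge c\min\{n,(\zeta/\epsilon)^{2/3}\}-1$.
\end{theorem}

\begin{remark}
For fixed $\kappa<1/2$ and small fixed $\delta$, the $O(1/\epsilon)$ passes of the deterministic methods discussed by~\citet{Yu2021} can thus be reduced to $O(\epsilon^{-2/3})$, and on large datasets no further. The upper bound counts passes only. Its proximal subproblems need no access to the data, and we do not bound their arithmetic cost.
\end{remark}

\section{Conclusions}\label{sec:conclu}
We determined the number of component gradient evaluations needed for Wasserstein robust logistic regression, and found that the label price sets the exponent of $\epsilon$. The lower bounds apply to the whole class studied by~\citet{Yu2021}, since it contains the logistic link. The upper bounds are proved for that link only. All bounds are worst case over the dimension, and we have not optimized $c_0$. The optimal dependence of $\Qf$ on $\delta$ remains open, as does the complexity in a fixed dimension.

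\appendix
\section{Postponed Proofs in Subsection~\ref{subsec:shape}}
We prove the three claims of Proposition~\ref{prop:shape} in order.

\paragraph{Proof of (a).} Since $2\delta r\le J(\w)\le\log2+1$, we have $r\le1/\delta$. For every $\beta$, convexity and $f\ge0$ give
\begin{equation}\label{eq:shrink}
J(\rho\beta,\|\beta\|)=f(\rho\beta)+2\delta\|\beta\|\le R_0(\beta)+\zeta .
\end{equation}
Let $\beta^0$ minimize $R_0$, with value $R_0^\star$. Then $R_0^\star\le R^\star\le R_0^\star+\zeta$, so on $\SCal_\epsilon$
\begin{equation}\label{eq:band}
R_0^\star\le f(\beta)+2\delta r\le R_0^\star+\omega .
\end{equation}
The vector $\su=-\nabla f(\beta^0)/(2\delta)$ is a subgradient of the norm at $\beta^0$. Hence $\|\su\|\le1$ and $f(\beta)\ge R_0^\star-2\delta\ip{\su}{\beta}$. With Eq.~\eqref{eq:band} this gives $2\delta(r-\ip{\su}{\beta})\le\omega$. Therefore $\|\beta-r\su\|^2\le2r(r-\ip{\su}{\beta})\le r\omega/\delta$.

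\paragraph{Proof of (b).} Suppose the claim fails. Put $t=r/r'$, $b=\delta r'\le1$ and $a=\delta(r'-r)=b(1-t)$. Then $a>20\sqrt\omega$ and $1-t>20\sigma$. In particular $\sigma<1$, so
\[
\sigma=\frac{\sqrt\omega}{\delta\Lambda}=\frac{\sqrt\epsilon\,e^{\Lambda/2}}{\Lambda}.
\]
Let $m_i=\ip{\z_i}{\beta}$, $m_i'=\ip{\z_i}{\beta'}$ and $D_i=(\phi(m_i)-\phi(m_i'))_+$. By Eq.~\eqref{eq:band} and $\omega\le2$,
\[
\frac1n\sum_iD_i\ge f(\beta)-f(\beta')\ge2a-\omega\ge a .
\]
By (a), $\|\beta-t\beta'\|\le2\sqrt{b\omega}/\delta$. If $D_i>0$ then $m_i'>m_i$, so $m_i\ge tm_i-2\sqrt{b\omega}/\delta$. Both margins of such a row are therefore at least $-M$, where
\begin{equation}\label{eq:M}
M=\frac{2\sqrt{b\omega}}{\delta(1-t)}<\frac{\sqrt b\,\Lambda}{10}.
\end{equation}
Let $\nu=e^{-2M}$. By Eq.~\eqref{eq:phi}, the function $e^{-\nu\phi}$ is concave on $[-M,\infty)$. Consequently
\[
\frac{\phi(m_i)+\phi(m_i')}2-\phi\Big(\frac{m_i+m_i'}2\Big)\ge\frac1\nu\log\cosh\frac{\nu D_i}2 .
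\]
When $D_i=0$ the same inequality holds by convexity. Now average over $i$, using Jensen's inequality and the convexity of $P$:
\[
\epsilon\ge\frac{J(\w)+J(\w')}2-J\Big(\frac{\w+\w'}2\Big)\ge\frac1\nu\log\cosh\frac{\nu a}2\ge\frac{\nu a^2}{10}.
\]
The last step uses $\log\cosh x\ge0.4x^2$ on $[0,1/2]$. Thus $e^M\ge a/\sqrt{10\epsilon}$.

We use this bound twice. Since $a>20\sqrt\epsilon$, it gives $M>1$, and then Eq.~\eqref{eq:M} gives $b>100/\Lambda^2$. It follows that $a=b(1-t)>2000\sqrt\epsilon\,e^{\Lambda/2}/\Lambda^3$. Hence $e^{\Lambda/10}>e^M>600e^{\Lambda/2}/\Lambda^3$. This says $\Lambda^3>600e^{0.4\Lambda}\ge100(0.4\Lambda)^3$, which is false.

\paragraph{Proof of Eq.~\eqref{eq:growth}.} By (a), any two points of $\SCal_\epsilon$ satisfy
\begin{equation}\label{eq:diam}
\|\w-\w'\|\le2|r-r'|+2\sqrt\omega/\delta .
\end{equation}
By (b) and $\Lambda>1$, this is at most $C\sqrt\omega/\delta^2$. If $J(\w)-R^\star<1$, let $\epsilon$ decrease to $J(\w)-R^\star$. Otherwise Eq.~\eqref{eq:growth} follows from $\|\w\|,\|\w^\star\|\le\sqrt2/\delta$. \qed

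\section{Postponed Proofs in Subsection~\ref{subsec:comp}}
\subsection{Technical Lemmas}
The first lemma locates the approximate minimizers of the barrier objective.

\begin{lemma}\label{lem:barrier}
Let $\mu=\epsilon/4$, and let $\w^\circ=(\beta^\circ,r^\circ)$ minimize $J_\mu=J-\mu\log r$ on $\KCal$. Let $\SCal=\{\w\in\KCal:J_\mu(\w)\le J_\mu(\w^\circ)+\mu\}$. Then $\SCal\subseteq\SCal_\epsilon$, and every $\w\in\SCal$ can be written as
\[
\w=s\w^\circ+\sv,\qquad s\in[1/8,4],\qquad |s-1|\le80\sigma,\qquad \|\sv\|\le V:=42\sqrt\omega/\delta .
\]
\end{lemma}
\begin{proof}
A minimizer exists because $J\ge2\delta r$. First-order optimality gives $J(\w)-J(\w^\circ)\ge\mu(r/r^\circ-1)$ on $\KCal$. In particular $J(\w^\circ)\le R^\star+\mu$. On $\SCal$ it also gives $r/r^\circ-1-\log(r/r^\circ)\le1$, so $r/r^\circ\in[1/8,4]$. Hence $J(\w)\le J(\w^\circ)+\mu+\mu\log4\le R^\star+\epsilon$.

If $|r-r^\circ|\le20\sqrt\omega/\delta$, take $s=1$ and use Eq.~\eqref{eq:diam}. Otherwise take $s=r/r^\circ$. Then Proposition~\ref{prop:shape}(b) gives $|s-1|\le80\sigma$, and part (a) gives $\|\sv\|=\|\beta-s\beta^\circ\|\le5\sqrt\omega/\delta$.
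\end{proof}

The next two lemmas serve the lower bounds. There we write $\beta=(\beta_0,\beta_\perp)$, where $\beta_0=\ip{\e_0}{\beta}$. The \emph{mass} of a group of rows is their number divided by $n$. Unspecified rows are zero. We put $p_0=\lfloor n/4\rfloor/n$, which lies in $[1/5,1/4]$ for $n\ge16$. Recall that $\alpha\le c_0$ and $\epsilon\le c_0$, where $c_0$ is sufficiently small.

\begin{lemma}\label{lem:flat}
Suppose the rows equal to $\e_0$ have mass at least $\alpha$, and let $A(\beta)=f(\beta)+2\alpha\beta_0$. Then $R\ge A$ everywhere. If $\beta_0\ge0$, $\max_i\ip{\z_i}{\beta}\le\beta_0$ and $\rho^2\|\beta_\perp\|^2\le\omega\beta_0^2$, then $R(\beta)\le A(\beta)+\alpha\beta_0\epsilon$.
\end{lemma}
\begin{proof}
We have $P\ge2\alpha\rho r+2\alpha(\beta_0-\rho r)_+\ge2\alpha\beta_0$. For the second claim, $\rho^2\|\beta\|^2\le(\rho^2+\omega)\beta_0^2\le(1+\epsilon)\beta_0^2$. So $r=(1+\epsilon/2)\beta_0/\rho$ is feasible, and there $P=2\delta r=(2+\epsilon)\alpha\beta_0$.
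\end{proof}

\begin{lemma}\label{lem:pull}
For $p_1\in[0,1/4]$, let $H(t)=2\alpha t+p_1\phi(t)+p_0\phi(20\alpha t)$. Its minimizer $t^\star$ lies in $[1/(80\alpha),1/\alpha]$, and $H(t)\ge H(t^\star)+1/160$ for $t\le1/(160\alpha)$.
\end{lemma}
\begin{proof}
Since $\phi'\le-3/4$ on $(-\infty,1/4]$, we have $H'(t)\le-\alpha$ for $t\le1/(80\alpha)$. Also $2\alpha t^\star\le H(0)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}: Upper Bound}
In the notation of Lemma~\ref{lem:barrier}, let
\[
W=\sup_{\w\in\SCal}\left[(J-\widehat J)(\w)-(J-\widehat J)(\w^\circ)\right]\ge0 .
\]
Suppose the computed minimizer $\widehat\w$ lies outside $\SCal$. The segment from $\w^\circ$ to $\widehat\w$ then contains a point where $J_\mu=J_\mu(\w^\circ)+\mu$. By convexity, $\widehat J-\mu\log r$ is no larger at that point than at $\w^\circ$, so $W\ge\mu$. By Markov's inequality, it therefore suffices to prove
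\begin{equation}\label{eq:EW}
\EE W\le\frac{C}{\sqrt N}\Big(\frac{\sqrt\omega}\delta+\frac\sigma{\sqrt\delta}\Big).
\end{equation}

Apart from the common term $2\delta r$, row $i$ contributes two terms of the form $h(\ip{\sa_i}{\w})$. One has $h(x)=\phi(-x)$ and $\sa_i=(-\z_i,0)$. The other has $h(x)=2x_+$ and $\sa_i=(\z_i,-\rho)$. In both cases $\|\sa_i\|\le\sqrt2$, $h(x)\ge2x_+$, and $h$ is $2\min\{1,e^{2x}\}$-Lipschitz on $(-\infty,x]$.

Fix either case and put $\xi_i=\ip{\sa_i}{\w^\circ}$. If $\xi_i<0$, then $\ip{\sa_i}{\w}\le\xi_i/8+2V$ on $\SCal$. So for every $i$, the function $h$ is $l_i$-Lipschitz on $\{\ip{\sa_i}{\w}:\w\in\SCal\}$, where
\[
l_i=2\min\{1,e^{\xi_i/4+4V}\}.
\]
If $-32V\le\xi_i<0$, then $l_i|\xi_i|\le64V$. If $\xi_i<-32V$, then $l_i|\xi_i|\le2|\xi_i|e^{-|\xi_i|/8}\le6$. For the positive $\xi_i$ we use $\xi_i\le2/\delta$ and $\frac1n\sum_i(\xi_i)_+\le J(\w^\circ)/2\le1$. Together these give
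\[
\frac1n\sum_il_i^2\xi_i^2\le C(\delta^{-1}+V^2).
\]
Let $i_1,\ldots,i_N$ be the sampled indices and $\tau_1,\ldots,\tau_N$ independent uniform signs. The contraction principle~\citep{Ledoux1991} states that $\EE\sup_{t\in T}\sum_j\tau_jg_j(t_j)\le\EE\sup_{t\in T}\sum_j\tau_jt_j$ for bounded $T\subset\br^N$ and $1$-Lipschitz $g_j$. After symmetrization, it bounds the contribution of the chosen case to $\EE W$ by
\[
\frac2N\,\EE\sup_{|s-1|\le80\sigma,\ \|\sv\|\le V}\ \sum_{j=1}^N\tau_jl_{i_j}\big((s-1)\xi_{i_j}+\ip{\sa_{i_j}}{\sv}\big)\le\frac C{\sqrt N}\left(\sigma\sqrt{\delta^{-1}+V^2}+V\right).
\]
Since $\sigma\le1$, adding the two cases proves Eq.~\eqref{eq:EW}. \qed

\subsection{Proof of Theorem~\ref{thm:comp}: First Lower Bound}\label{app:first}
We show that $\Qc\ge c\min\{n,\omega/(\delta\epsilon)^2\}$. Replacing $\epsilon$ by $\max\{\epsilon,1/(100n)\}$ makes the task no harder and leaves this minimum unchanged. After doing so, set
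\[
m=\Big\lfloor\frac1{600\epsilon}\Big\rfloor\in[1,n/6],\qquad d=\Big\lfloor\min\Big\{\frac{m\omega}{19200\,\delta^2},\frac n{6m}\Big\}\Big\rfloor .
\]
Since $m\omega\ge1/1200$ and $\delta$ is small, $d\ge1$. Hence $dm\ge c\min\{n,\omega/(\delta\epsilon)^2\}$, and it suffices to show that $dm/2$ evaluations are too few.

\paragraph{The instance.} Work in $\br^{d+1}$. Put mass $p_0$ at $\e_0$ and mass $p_0$ at $20\alpha\e_0$. Draw independent uniform signs $s_{jk}$ for $j\in[d]$ and $k\in[m]$. For each sign, add $\lfloor n/(6dm)\rfloor$ copies of the three rows $s_{jk}\e_j$, $\e_j$, $-\e_j$. These rows have total mass $p\in[1/4,1/2]$. With $b_j=\frac1m\sum_ks_{jk}$, and with $H$ from Lemma~\ref{lem:pull} for $p_1=p_0$,
\[
A(\beta)=H(\beta_0)+\frac pd\sum_{j=1}^d\Big(\Psi(\beta_j)-\frac{b_j\beta_j}3\Big)+\text{const}.
\]
The minimizer $\bar\beta$ of $A$ has $\bar\beta_0=t^\star$ and $\bar\beta_j=\operatorname{artanh}(b_j/3)$, so $\bar\beta_j^2\le b_j^2/8$. Given the output $\widehat\beta$, put $\widehat b_j=3\tanh\widehat\beta_j$. As $\Psi$ is $1$-smooth,
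\begin{equation}\label{eq:coins}
A(\widehat\beta)-A(\bar\beta)\ge\frac p{2d}\sum_j\Big(\tanh\widehat\beta_j-\frac{b_j}3\Big)^2\ge\frac{\|\widehat\bb-\bb\|^2}{72d}.
\end{equation}

\paragraph{The unread signs.} Each evaluation reveals at most one sign. Condition on the algorithm's randomness and on the at most $dm/2$ signs it reads. The other signs remain independent and uniform. So $X=\|\widehat\bb-\bb\|^2$ has the form $\|\sv_0+\sum_{l\ge1}s_l\sv_l\|^2$ with fixed vectors $\sv_l$, and
\[
\EE X=\sum_{l\ge0}\|\sv_l\|^2\ge\frac d{2m},\qquad \operatorname{Var}X=4\sum_{l<l'}\ip{\sv_l}{\sv_{l'}}^2\le2(\EE X)^2 .
\]
The Paley--Zygmund inequality gives $\PP(X\ge d/(4m))\ge1/12$. Unconditionally, $\EE\|\bb\|^2=d/m$. Hence, with probability at least $1/24$, both $X\ge d/(4m)$ and $\|\bb\|^2\le24d/m$.

On this event,
\[
\rho^2\|\bar\beta_\perp\|^2\le\frac{3\rho^2d}m\le\frac{\omega}{(80\alpha)^2}\le\omega\bar\beta_0^2 .
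\]
All margins at $\bar\beta$ are at most $t^\star$, since $\alpha$ is small. Lemma~\ref{lem:flat} thus gives $R^\star\le A(\bar\beta)+\epsilon$. By Eq.~\eqref{eq:coins}, $R(\widehat\beta)-R^\star\ge1/(288m)-\epsilon>\epsilon$. So on some dataset the algorithm fails with probability at least $1/24$. \qed

\paragraph{Proof of Remark~\ref{rem:gap}.} Use $\zeta$, which is at least $\omega/2$, in place of $\omega$ in the definition of $d$. On the event above we then have $\rho\|\bar\beta\|\le t^\star$, so $(\lambda^\star,\beta^\star)=(t^\star/\kappa,\bar\beta)$ is feasible. Let $\gamma_i^\star=2\alpha/p_0-1$ on the rows $\e_0$, and $\gamma_i^\star=-1$ elsewhere. Then $L(\lambda,\beta,\gamma^\star)=A(\beta)$ identically. Also $\gamma^\star$ maximizes $L(\lambda^\star,\beta^\star,\cdot)$, because the coefficient of $\gamma_i$ is zero on the rows $\e_0$ and negative elsewhere. So this is a saddle point, and $\Delta\ge A(\widehat\beta)-A(\bar\beta)>\epsilon$. \qed

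\subsection{Proof of Theorem~\ref{thm:comp}: Second Lower Bound}
It remains to show that $\Qc\ge c\min\{n,\sigma^2/(\delta\epsilon^2)\}$. If $\omega>\delta$ or $\Lambda^2>1/\delta$, then $\sigma^2/\delta\le\omega/\delta^2$ and the first lower bound suffices. It also suffices if $n<1/(\delta^2\epsilon)$. So we assume
\[
\omega\le\delta,\qquad \Lambda^2\le1/\delta,\qquad n\ge1/(\delta^2\epsilon).
\]
Then $\alpha\in[\delta,2\delta]$ and $\sigma^2\ge\epsilon$. Put $t=1/(1000\delta)$, so that $t\ge20\Lambda$ for small $\delta$. Let
\[
k=\big\lfloor\min\{n/4,\ c_1\sigma^2/(\delta\epsilon^2)\}\big\rfloor,
\]
where $c_1$ is a small universal constant, fixed before $c_0$. Then $k\delta\ge c_1/(2\epsilon)$, which is as large as we wish.

\paragraph{The instance.} Work in $\br^2$, with center $\beta^c=(t,0)$. Start with three groups of rows.
\begin{enumerate}
\item Put mass $p_0$ at $\e_0$.
\item Put mass $p\in[1/(4000\Lambda),1/(2000\Lambda)]$ at $\z'=(-2\Lambda/t,1/2)$. This is possible since $n\ge4000\Lambda$.
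\item Draw $k$ independent Bernoulli$(\delta)$ bits. Each bit gives $\lfloor n/(4k)\rfloor$ rows, equal to $-\e_0$ if the bit is one and to zero otherwise. This group has mass $p'\in[1/8,1/4]$. Let $\nu$ be the mass at $-\e_0$, and let $\bar\nu=p'\delta$ be its mean.
\end{enumerate}
Let $\g=(g_0,g_1)$ be the gradient at $\beta^c$ of
\[
B(\beta)=2\alpha\beta_0+p_0\phi(\beta_0)+p\,\phi(\ip{\z'}{\beta})+\bar\nu\phi(-\beta_0).
\]
We have $p_0|\phi'(t)|\le\delta$ and $2\Lambda p/t\le\delta$, and $1\le|\phi'|\le2$ on the negative axis. Hence $g_0\in[\delta,8\delta]$ and $g_1\in[-p,-p/2]$.

A fourth group cancels this gradient. The continuous function $K\mapsto p_0K|\phi'(Kg_0t)|$ vanishes at $0$ and exceeds $1$ at $10$. Choose $K\in(0,10)$ where it equals $1$, and put mass $p_0$ at $\z''=K\g$. Both $\z'$ and $\z''$ have norm at most $0.6$, and neither depends on the bits. The convex function $\bar A(\beta)=B(\beta)+p_0\phi(\ip{\z''}{\beta})$ is minimized at $\beta^c$, and
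\begin{equation}\label{eq:tilt}
A(\beta)=\bar A(\beta)+(\nu-\bar\nu)\phi(-\beta_0)+\text{const}.
\end{equation}

\paragraph{A nearly flat segment.} The vector $\mathbf h=(1,g_0/|g_1|)$ is orthogonal to $\z''$, and $0<h_1\le64\Lambda/t$. Let $c_2=10^{-6}$ and $\beta^\pm=\beta^c\pm c_2\sigma t\,\mathbf h$. On the segment between these points, $\beta_0\ge t/2$. The margin of $\z'$ there differs from $-2\Lambda$ by at most $32c_2\sigma\Lambda\le\Lambda$. Taylor's theorem and Eq.~\eqref{eq:phi} give
\[
\bar A(\beta^\pm)-\bar A(\beta^c)\le2e^{-2\Lambda}(32c_2\sigma\Lambda)^2+2e^{-t}(c_2\sigma t)^2\le\sigma^2e^{-\Lambda}\le\epsilon .
\]
Moreover $|\beta_1^\pm|\le64c_2\sigma\Lambda\le64c_2\sqrt\omega/\delta\le\sqrt\omega\,\beta_0^\pm$. In particular all margins at $\beta^\pm$ are at most $\beta_0^\pm$. Lemma~\ref{lem:flat} gives $R(\beta^\pm)\le A(\beta^\pm)+\epsilon$.

Suppose $(\nu-\bar\nu)(\widehat\beta_0-t)\ge0$. Compare $\widehat\beta$ with $\beta^-$ if $\nu\ge\bar\nu$, and with $\beta^+$ otherwise. The function $\phi(-\beta_0)$ is increasing, with slope at least $1$ for $\beta_0\ge0$. So Eq.~\eqref{eq:tilt} yields
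\begin{equation}\label{eq:wrongside}
R(\widehat\beta)-R^\star\ge c_2\sigma t\,|\nu-\bar\nu|-2\epsilon .
\end{equation}

\paragraph{The unread bits.} Consider an algorithm with at most $k/16$ evaluations. We may assume it reads exactly $\lfloor k/16\rfloor$ distinct bits. Let $s^2=k\delta(1-\delta)$. The bits read, taken in the order of reading, are independent Bernoulli$(\delta)$ variables. By Chebyshev's inequality, their centered sum lies in $[-s/2,s/2]$ with probability at least $3/4$.

Given the algorithm's view, the sum of the unread bits is binomial with variance at least $15s^2/16$. Since $s$ is large, the Berry--Esseen theorem shows that it exceeds its mean by $s$ with probability at least $1/10$. The same holds for falling short of its mean by $s$. Hence, with probability at least $3/40$,
\[
(\nu-\bar\nu)(\widehat\beta_0-t)\ge0\qquad\text{and}\qquad|\nu-\bar\nu|\ge\frac{p's}{2k}\ge\frac1{20}\sqrt{\frac\delta k}\ge\frac{\delta\epsilon}{20\sigma\sqrt{c_1}} .
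\]
For small $c_1$, the right side of Eq.~\eqref{eq:wrongside} then exceeds $\epsilon$. Thus $\Qc>k/16$, which completes the proof of Theorem~\ref{thm:comp}. \qed

\subsection{Proof of Corollary~\ref{cor:cheap}}
A uniformly sampled row gives an unbiased subgradient of $J$ with squared norm at most $8$. Projection onto $\KCal\cap\{r\le1/\delta\}$ reduces to a planar problem and costs $O(d)$. After $T$ projected steps of size $\eta$ from $\w$, the average iterate has expected excess at most $\|\w-\w^\star\|^2/(2\eta T)+4\eta$.

Start at $0$. If the expected excess before stage $j$ is at most $2^{-j}$, take $\eta=2^{-j}/16$ and $T=\lceil C\delta^{-4}4^j(2^{-j}+\zeta)\rceil$. By Eq.~\eqref{eq:growth}, the expected excess after the stage is at most $2^{-j-1}$. Stop once $2^{-j}\le\epsilon/100$ and apply Markov's inequality.

For $\kappa\ge1/2$, minimize $R_0$ over $\|\beta\|\le1/\delta$, treating the norm and the constraint by a proximal step. The components of $f$ are convex and $1$-smooth. By~\citet[Theorem~4.1]{AllenZhu2018}, $S$ epochs of $O(n)$ steps from $\beta$ give expected excess
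\[
O\big(S^{-2}(R_0(\beta)-R_0^\star+\|\beta-\beta^0\|^2/n)\big).
\]
By Eq.~\eqref{eq:growth} with $\zeta=0$, some $S=O(1+\delta^{-2}/\sqrt n)$ halves the expected excess. Restart $O(\log(1/\epsilon))$ times. \qed

\section{Postponed Proofs in Subsection~\ref{subsec:full}}
\subsection{Technical Lemmas}
We use four published results.
\begin{enumerate}
\item[(i)] For the sum of an $\ell$-smooth convex function and a closed convex function, $T$ steps of FISTA give excess at most $2\ell D^2/T^2$, where $D$ is the initial distance to a minimizer~\citep{Beck2009}.
\item[(ii)] For $k\ge2$, one can compute from $4k$ products with $Y$ or $Y^\top$ a random matrix $Y_0$ with $\EE\|Y-Y_0\|\le7\|Y\|_F/\sqrt k$. This is \citet[Theorem~10.6]{Halko2011} with oversampling $k$; if $Y$ has fewer than $2k$ rows or columns, read it exactly.
\item[(iii)] There is a universal $c_K>0$ and, for each $k$, an orthogonal matrix $O$ with $\|\y\|_1+\|O\y\|_1\ge2c_K\sqrt k\|\y\|$ on $\br^k$~\citep{Kashin1977}.
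\item[(iv)] A standard Gaussian $k\times k'$ matrix has norm above $\sqrt k+\sqrt{k'}+x$ with probability at most $e^{-x^2/2}$~\citep{Davidson2001}.
\end{enumerate}
We also need the hardness of Gaussian linear systems. Results of this kind are known (see Section~\ref{sec:related}), and we give a direct proof of the form we use.

\begin{lemma}\label{lem:gauss}
Let $k\ge8$, and let $\Gamma\in\br^{k\times(k+1)}$ be standard Gaussian, with columns indexed from $0$. Suppose a randomized algorithm makes at most $k/2-1$ products with $\Gamma$ or $\Gamma^\top$ and returns $\x$ with $x_0=1$. Then $\PP(\|\Gamma\x\|\le1/4)\le0.4$.
\end{lemma}
\begin{proof}
Fix the algorithm's randomness and append the query $\Gamma\x$. We maintain a subspace $\VCal\subseteq\br^{k+1}$, orthonormal vectors $\su_1,\ldots,\su_j$ spanning $\UCal\subseteq\br^k$, and the vectors $\sa_i=\Gamma^\top\su_i$. The invariant is that, given this history, $\Gamma'=\Gamma-\sum_i\su_i\sa_i^\top$ vanishes on $\VCal$ and is a standard Gaussian map from $\VCal^\perp$ to $\UCal^\perp$.

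The history determines $\Gamma$ on $\VCal$ and $\Gamma^\top$ on $\UCal$. So we may assume that each query is a unit vector orthogonal to the relevant subspace.
\begin{itemize}
\item For a query $\Gamma^\top\su$, put $\su_{j+1}=\su$. Then $\sa_{j+1}$ is standard Gaussian in $\VCal^\perp$.
\item For a query $\Gamma\sv$, put $\chi=\|\Gamma'\sv\|$ and $\su_{j+1}=\Gamma'\sv/\chi$, and add $\sv$ to $\VCal$. Then $\chi^2$ is chi-squared with $k-j$ degrees of freedom, $\su_{j+1}$ is uniform on the unit sphere of the old $\UCal^\perp$, and $\sa_{j+1}-\chi\sv$ is standard Gaussian in the new $\VCal^\perp$. These three are independent.
\end{itemize}
By rotation invariance, both steps preserve the invariant. At the end $\x\in\VCal$, so the event of interest is $\mathcal E=\{\sum_i\ip{\sa_i}{\x}^2\le1/16\}$.

Let $\QQ$ be the law of the history generated by the same rules, except that each $\chi^2$ has two more degrees of freedom. For a step with $m=k-j$, the likelihood ratio of $\PP$ to $\QQ$ is $m/\chi^2$. Its conditional second moment under $\QQ$ is $m/(m-2)$. There are at most $q=\lfloor k/2\rfloor$ steps, so
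\[
\EE_\QQ\Big(\frac{d\PP}{d\QQ}\Big)^2\le\prod_{m=k-q+1}^k\frac m{m-2}=\frac{k(k-1)}{(k-q)(k-q-1)}\le5 .
\]
Under $\QQ$, the vectors $\sa_i$ can be generated by revealing a standard Gaussian $(k+2)\times(k+1)$ matrix $\widetilde\Gamma$ in the same way. This uses a separate orthonormal sequence in $\br^{k+2}$, extended arbitrarily at queries of the first kind. The vectors $\su_i$ at queries of the second kind are drawn with independent randomness. Then $\sum_i\ip{\sa_i}{\x}^2=\|\widetilde\Gamma\x\|^2$.

Since $x_0=1$, this is at least the squared distance from column $0$ of $\widetilde\Gamma$ to the span of the other $k$ columns. That squared distance is chi-squared with two degrees of freedom. Hence $\QQ(\mathcal E)\le1/32$, and the Cauchy--Schwarz inequality gives $\PP(\mathcal E)\le\sqrt{5/32}<0.4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}: Lower Bound}
Let $k=\lfloor\min\{n/16,c_3(\zeta/\epsilon)^{2/3}\}\rfloor$, with $c_3$ a small universal constant. If $k<8$ the claim is trivial. Otherwise, take $O$ from (iii) and let $\q$ range over the $4k$ vectors $\pm\sqrt k\,\e_j$ and $\pm\sqrt k\,O^\top\e_j$ in $\br^k$. The average of $|\ip{\q}{\y}|$ is at least $c_K\|\y\|$.

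\paragraph{The instance.} Let $\Gamma=[\g,G]$ be as in Lemma~\ref{lem:gauss}. Its kernel is a uniformly random line. So $\|G^{-1}\g\|$ is distributed as $\chi/|\xi|$, where $\chi^2$ is chi-squared with $k$ degrees of freedom and $\xi$ is an independent standard normal. Together with (iv), this shows that with probability at least $0.87$,
\begin{equation}\label{eq:good}
\|\Gamma\|\le3\sqrt k\qquad\text{and}\qquad\|G^{-1}\g\|\le10\sqrt k .
\end{equation}
Put $\bar\rho=1-\zeta/2$, $a_0=\zeta/(120k^{3/2})$, $a_1=\sqrt\zeta/(6k)$ and $D=\operatorname{diag}(a_0,a_1,\ldots,a_1)$. For each $\q$, take $\lfloor n/(16k)\rfloor$ copies of the row $\bar\rho\e_0+D\Gamma^\top\q$. These rows have total mass $p_1\in[1/8,1/4]$. Under Eq.~\eqref{eq:good}, their squared norms are at most $(\bar\rho+\zeta/40)^2+\zeta/4\le1$. Also put mass $p_0$ at $20\alpha\bar\rho\,\e_0$.

\paragraph{Its near-optimal points.} Write $t=\bar\rho\beta_0$ and $\y=\Gamma D\beta$. The margins of the first group come in pairs $t\pm|\ip{\q}{\y}|$, so their average loss is at least $\phi(t)$. The upper members of the pairs have mass $p_1/2\ge\alpha$. As in Lemma~\ref{lem:flat}, this gives $P\ge2\alpha(t+c_K\|\y\|)$. Omitting the constant contributed by the zero rows,
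\[
R(\beta)\ge H(t)+2\alpha c_K\|\y\| .
\]
Under Eq.~\eqref{eq:good} the value $H(t^\star)$ is attained. To see this, take $\beta_0=t^\star/\bar\rho$ and $\beta_\perp=-(a_0/a_1)\beta_0G^{-1}\g$. Then $\y=0$ and $\|\beta_\perp\|^2\le\zeta\beta_0^2/4\le(\bar\rho^2-\rho^2)\beta_0^2$, so $r=t^\star/\rho$ is feasible.

By Lemma~\ref{lem:pull}, an $\epsilon$-optimal $\widehat\beta$ therefore has $\widehat\beta_0\ge1/(160\alpha)$ and $\|\Gamma D\widehat\beta\|\le\epsilon/(2\alpha c_K)$. The vector $\x=D\widehat\beta/(a_0\widehat\beta_0)$ has $x_0=1$, and for small $c_3$
\[
\|\Gamma\x\|\le\frac{80\epsilon}{c_Ka_0}=\frac{9600\,\epsilon k^{3/2}}{c_K\zeta}\le\frac14 .
\]
Each evaluation of $F$ costs two products with $\Gamma$ or $\Gamma^\top$. An algorithm with at most $k/4-1$ evaluations would thus find such an $\x$ with probability at least $0.87\cdot0.99$. This contradicts Lemma~\ref{lem:gauss}. \qed

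\subsection{Proof of Theorem~\ref{thm:full}: Upper Bound}
\paragraph{Solving the problem without flips.} Run FISTA on $R_0$ over $\|\beta\|\le1/\delta$. By (i) and Eq.~\eqref{eq:growth} for $\kappa=1/2$, every $O(\delta^{-2})$ steps followed by a restart halve the excess. So $O(\delta^{-2}\log(1/\epsilon))$ evaluations give $\beta^1$ with $R_0(\beta^1)\le R_0^\star+\epsilon/2$. By Eq.~\eqref{eq:shrink}, the point $\w^1=(\rho\beta^1,\|\beta^1\|)$ has $J(\w^1)\le R^\star+\epsilon/2+\zeta$.

If $\zeta\le\epsilon/2$ we are done. Otherwise $J(\w^1)\le R^\star+2\zeta$, and Eq.~\eqref{eq:growth} gives $\|\w^1-\w^\star\|\le D_1:=C\sqrt\zeta/\delta^2$ for a minimizer $\w^\star=(\beta^\star,r^\star)$.

\paragraph{Locating the rows that can be flipped.} The point $\w^\star$ minimizes $\ip{\nabla f(\beta^\star)}{\beta}+P(\w)$ over $\KCal$. This function is positively homogeneous, so its minimum is $0$. Put $\su^\star=-\rho\nabla f(\beta^\star)/(2\delta)$. Testing at the points $(\rho\sv,1)$ with $\|\sv\|=1$ gives $\|\su^\star\|\le1$. The value $0$ at $\w^\star$ gives $\ip{\su^\star}{\beta^\star}\ge\rho r^\star$. Hence $\|\beta^\star-r^\star\su^\star\|\le\sqrt{2\zeta}\,r^\star$. The same minimality and the smoothness of $f$ give, on $\KCal$,
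\[
J(\w)-R^\star\ge f(\beta)-f(\beta^\star)-\ip{\nabla f(\beta^\star)}{\beta-\beta^\star}\ge\tfrac12\|\nabla f(\beta)-\nabla f(\beta^\star)\|^2 .
\]
So the computable vector $\widehat\su=-\rho\nabla f(\rho\beta^1)/(2\delta)$ is within $\sqrt\zeta/\delta$ of $\su^\star$. With $\theta=2\sqrt\zeta/\delta$, it follows that $\w^\star$ lies in the known cone
\[
\KCal'=\{\w\in\KCal:\|\beta-r\widehat\su\|\le\theta r\}.
\]
If $\ip{\z_i}{\beta}>\rho r$ at some point of $\KCal'$, then $\|\z_i-\beta/r\|^2\le2\zeta\le\theta^2$ and $1-\|\z_i\|^2\le2\zeta$. Such an $i$ belongs to
\[
\mathcal I=\{i:1+\|\widehat\su\|^2-2\ip{\z_i}{\widehat\su}\le5\theta^2\},
\]
which one product with $Z$ determines. Let $Y$ have rows $(\z_i-\widehat\su)/\sqrt n$ for $i\in\mathcal I$, and zero rows elsewhere. Then $\|Y\|_F\le3\theta$, and a product with $Y$ or $Y^\top$ costs one evaluation.

\paragraph{Solving the remaining problem.} Let $k=\lceil\delta^{-2}(\zeta/\epsilon)^{2/3}\rceil$ and $\tau=2100\,\theta/\sqrt k$. By (ii), $4k$ evaluations give an explicit $Y_0$ such that $E=(Y-Y_0)/\tau$ has $\|E\|\le1$ with probability at least $0.99$. For $\y\in\br^n$, define
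\[
\psi(\w,\y)=2\delta r+\frac2n\sum_{i\in\mathcal I}\Big(\ip{\widehat\su}{\beta}+\sqrt n\,(Y_0\beta+\tau\y)_i-\rho r\Big)_+ .
\]
This convex function is known explicitly and is $2\tau$-Lipschitz in $\y$. On $\KCal'$ it satisfies $\psi(\w,E\beta)=P(\w)$. Let
\[
\Phi(\w,\y)=f(\beta)+\frac{2\tau^2}\epsilon\|\y-E\beta\|^2+\psi(\w,\y).
\]
Then $\Phi(\w,\y)\ge J(\w)-\epsilon/2$ for $\w\in\KCal'$, and $\Phi(\w^\star,E\beta^\star)=R^\star$.

Run FISTA on $\Phi$ from $(\w^1,\rho E\beta^1)$, over the part of $\KCal'\times\br^n$ within distance $\sqrt2D_1$ of this point. That set contains $(\w^\star,E\beta^\star)$. The first two terms of $\Phi$ are $(1+8\tau^2/\epsilon)$-smooth, and their gradient costs $O(1)$ evaluations. By (i), we reach $\Phi\le R^\star+\epsilon/2$, and hence $J\le R^\star+\epsilon$, after
\[
O\Big(\frac{D_1}{\sqrt\epsilon}+\frac{D_1\tau}\epsilon\Big)=O\Big(\frac1{\delta^2}\sqrt{\frac\zeta\epsilon}+\frac\zeta{\delta^3\epsilon\sqrt k}\Big)=O\big(\delta^{-2}(\zeta/\epsilon)^{2/3}\big)
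\]
steps. \qed

\end{document}
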